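# Exactly Minimax Geometry-Adaptive Mechanisms for Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure $\varepsilon$-differentially private synthetic data for $n$ points in $[0,1]^d$ can be generated with $1$-Wasserstein error of order $(\varepsilon n)^{-1/k}$ when the support has packing-growth dimension $k>1$. This exponent is sharp, but the known upper and lower bounds differ by factors that depend on the ambient dimension and the geometry. We close this gap to first order. For fixed $d$ and $\varepsilon$, we construct one mechanism, with expected running time $O(n\log n\log\log n)$, whose worst-case error is $1+o(1)$ times the minimax risk on every packing-growth class with real exponent $k>1$. On rectifiable and self-similar supports, it also comes within a factor $1+o(1)$ of the best mechanism that knows the support. On a union of $L$ coordinate cubes of dimension $k$, we show that the optimal error is asymptotic to $\beta_k(\varepsilon)(L/n)^{1/k}$, with no dependence on $d$. The proof shows that an optimal mechanism can be replaced by one that acts independently on small blocks.

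## 1 Introduction

A differentially private synthetic dataset [2] can be analyzed any number of times at no further privacy cost. A natural measure of its quality is the distance $W_1(\mu_X,\mu_Y)$ between the original and synthetic empirical measures, which bounds the error of every $1$-Lipschitz statistic.

On the cube $[0,1]^d$ with $d\ge2$, the optimal error has order $(\varepsilon n)^{-1/d}$ [3, 4]. Zare Moayedi, Asadi, Yassaee and Aminian [1] improved this for structured data. If the support has packing-growth dimension $k\in\{2,\dots,d\}$ with constant $C_{\rm pack}$, their Adaptive Pruned-PMM runs in near-linear time and satisfies

$$
\mathbb EW_1(\mu_X,\mu_Y)\lesssim_{C_{\rm pack}}
\Big(\frac d{k-1}\Big)^{2/k}(\varepsilon n)^{-1/k}
+\frac{d^2\log d}{\varepsilon}(\varepsilon n)^{-(d+1)/(2d)}. \tag{1}
$$

They prove that the exponent $1/k$ is sharp. They leave open the correct dependence on the ambient dimension and on the geometric constants.

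We ask for the strongest form of an answer in their regime of fixed privacy budget and fixed geometry. Can one fast mechanism, told nothing about the geometry, attain the minimax risk with the optimal leading constant? We show that it can.

### 1.1 Our Approach

The error arises at distances of order $n^{-1/k}$, since coarser information can be released with an arbitrarily small part of the privacy budget. We therefore cut the cube into blocks whose side is a large multiple of $n^{-1/k}$. A finite stochastic kernel, applied to each block, produces a *draft*. A cheap private *repair* then corrects the draft at coarser scales. The kernel and the scale are selected privately from a slowly growing library.

There are two obstacles to losing no constant factor. First, replacing a record can change two blocks, so ordinary parallel composition may double the privacy loss. We prove that any private mechanism yields block kernels whose likelihood ratios lie in one common interval, and such kernels compose without loss. Second, the repair must not disturb the accurate part of the draft. We arrange this through an optimal partial matching between the data and the draft, whose unmatched part has low sensitivity.

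**Main results (informal).** For a class of datasets $\mathcal X_n$, let $\mathrm{OPT}(\mathcal X_n)$ be the least worst-case error of any $\varepsilon$-private mechanism, efficient or not. Our mechanism satisfies

$$
\sup_{X\in\mathcal X_n}\mathbb EW_1(\mu_X,\mu_Y)=(1+o(1))\,\mathrm{OPT}(\mathcal X_n).
$$

This holds for all packing-growth classes with $k>1$. It also holds for $\mathcal X_n=S^n$ when $S$ is a compact $k$-rectifiable set of positive $k$-dimensional measure, or a self-similar set satisfying the open set condition.

**Our contributions.**

1. We prove exact minimax adaptivity in near-linear time, while retaining the finite-sample bound (1) (Theorem 2).
2. We show that not knowing a rectifiable or self-similar support costs nothing to first order. In particular, the leading term is free of $d$ (Corollary 1). This fails for general supports (Proposition 3).
3. We prove a decoupling theorem that turns arbitrary private mechanisms into blockwise ones (Theorem 3).
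4. We show that the normalized minimax risk converges on unions of coordinate cubes (Proposition 2).

### 1.2 Related Work

The closest work is [1], which builds on the Private Measure Mechanism (PMM) of He, Vershynin and Zhu [4]. We use the pruned mechanism of [1] as a subroutine, and we follow its idea of selecting a candidate by an occupancy-based score.

Under a Euclidean covering bound $Au^{-k}$ with $k>2$, He [5] obtains error $C_kd^{3/2}(Ad\log(\varepsilon n)/(\varepsilon n))^{1/k}$. Other works treat unknown nonlinear supports with exponent $1/(k+1)$ [6], affine subspaces [7], and data adapted to a given generator [8]. Feldman et al. [9] prove instance optimality for density estimation up to polylogarithmic factors. To our knowledge, no earlier mechanism for this problem attains the exact leading constant.

**Sources of the techniques.**

- Choosing one local rule for many subproblems recalls compound decision theory [10] and universal compression [11].
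- Block decompositions and boundary functionals are classical for Euclidean optimization problems [12, 13].
- Decoupling by revealing a small random sample is the pinning idea of [14, 15].
- Our condition on likelihood ratios is related to bounded-range privacy [16].
- We also use amplification by subsampling [17] and the grid shifts of Chan [18].

### 1.3 Organization

Section 2 fixes notation and Section 3 recalls Pruned-PMM. Section 4 describes the mechanisms, Section 5 states their guarantees, and Section 6 treats lower bounds and sharpness. Section 7 concludes. Full proofs are in Appendices A–C.

## 2 Preliminaries

**Notation and setup.** Let $d\ge2$ and $\Omega=[0,1]^d$, with the $\ell_\infty$ metric. A dataset $X\in\Omega^n$ has support $S_X$ and empirical measure $\mu_X$. We also identify $X$ with the measure $n\mu_X$. We write $|\nu|$ for the total variation norm of a measure and $E^{+u}$ for the closed $u$-neighborhood of a set.

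**Differential privacy.** A mechanism is $\varepsilon$-DP if replacing one record changes the probability of any event by a factor of at most $e^\varepsilon$. We assume $\varepsilon n\ge2$. The integer noise $\mathrm{LapZ}(\sigma)$ has mass proportional to $e^{-|z|/\sigma}$ and mean absolute value at most $\sigma$.

**Transport costs.** Let $\mathsf W$ be the optimal transport cost between measures of equal mass, so that $\mathsf W(X,n\mu_Y)=nW_1(\mu_X,\mu_Y)$. For arbitrary finite measures, the *truncated cost* allows mass to remain unmatched at price $R$:

$$
\mathsf T_R(\nu,\nu')=\min\big\{\mathsf W(\nu_0,\nu_0')+R|\nu-\nu_0|+R|\nu'-\nu_0'| :\ \nu_0\le\nu,\ \nu_0'\le\nu',\ |\nu_0|=|\nu_0'|\big\}.
$$

It equals the supremum of $\int f\,d(\nu-\nu')$ over $1$-Lipschitz $f$ with $|f|\le R$ [19]. Hence it is a metric, and $R\big||\nu|-|\nu'|\big|\le\mathsf T_R(\nu,\nu')\le R|\nu-\nu'|$.

**Packing-growth classes.** Let $N(S,u)$ be the largest size of a subset of $S$ with pairwise distances at least $u$. For $A\ge1$ and real $k\in(1,d]$, put

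$$
\mathcal C_n(A,k)=\{X\in\Omega^n:\ N(S_X,u)\le Au^{-k}\text{ for }0<u\le1\}.
$$

The *external* condition of [1] is $N(S_X^{+u}\cap\Omega,u/2)\le C_{\rm pack}u^{-k}$ for $0<u\le1$. It implies $X\in\mathcal C_n(C_{\rm pack},k)$.

**Minimax risk.** For a class $\mathcal X_n\subset\Omega^n$, define

$$
\mathrm{err}(\mathcal M,\mathcal X_n)=\sup_{X\in\mathcal X_n}\mathbb EW_1(\mu_X,\mu_{\mathcal M(X)}),
\qquad
\mathrm{OPT}(\mathcal X_n)=\inf_{\mathcal M}\mathrm{err}(\mathcal M,\mathcal X_n).
$$

The infimum is over all $\varepsilon$-DP mechanisms on $\Omega^n$, and we allow them to output any probability measure. For $\mathcal X_n=S^n$, requiring privacy only on $S^n$ gives the same value, since each record can first be mapped to $S$.

**Tame supports.** Partition $\mathbb R^d$ into half-open cubic *blocks* of side $\kappa\xi$. Cut each block into *pixels* of side $\xi$, indexed by $[\kappa]^d$. A set $\Sigma\subset[\kappa]^d$ *describes* $S$ in a block if it contains every pixel that meets $S$, and all its pixels have centers within $4\xi$ of $S$.

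A compact set $S\subset\Omega$ is *$k$-tame* if $N(S,u)=O(u^{-k})$ and there are families $\mathcal D_\kappa$ of subsets of $[\kappa]^d$, for $\kappa=2,4,8,\dots$, with two properties:

- $\log|\mathcal D_\kappa|=o(\kappa^k)$ as $\kappa\to\infty$.
- For fixed $\kappa$, only $o(\xi^{-k})$ blocks meet $S$ without being described by a member of $\mathcal D_\kappa$. The bound holds as $\xi\to0$, uniformly over translates of the grid.

A set is *$k$-rectifiable* if it is a Lipschitz image of a bounded subset of $\mathbb R^k$. This includes finite unions of compact $C^1$ surfaces of dimension $k$.

**Proposition 1 (Examples of tame supports).** *Compact $k$-rectifiable sets are $k$-tame. So are self-similar sets of dimension $k$ that satisfy the open set condition.*

The proof is in Appendix C.1.

## 3 Background on Pruned-PMM

PMM bisects a root cube $\Gamma$ cyclically along the coordinates. It adds $\mathrm{LapZ}(\sigma_j)$ noise to the counts at binary depth $j$, and then makes the counts consistent. Pruned-PMM expands only nodes of positive corrected count. We keep the root count exact, as [1] permits, and use three facts from that paper.

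- The mechanism is $2\sum_{j\ge1}\sigma_j^{-1}$-DP [1, Theorem 4].
- Inputs and outputs can be paired so that each pair either shares a leaf or separates at a node containing data. The expected number separating at a given node of depth $j$ is at most $2\sigma_{j+1}$ [1, Lemmas 6, 7 and 9].
- The running time is $O(n(d+\text{depth}))$ [1, Theorem 6].

Let $O(X,u)$ count the occupied dyadic subcubes of $\Gamma$ of side $u$. For $u=2^{-r}\operatorname{side}(\Gamma)$, set

$$
G_u(X)=16d^2\sum_{i=0}^{r-1}(i+1)^22^i\,O(X,2^iu).
$$

**Lemma 1 (Coarse counts).** *There is an $\eta$-DP mechanism $\mathrm{PMM}(X,u,\eta)$ that assigns nonnegative integers $m_U$, summing to $n$, to the cells $U$ of side $u$. If $n_U$ are the true counts and $z_U$ the centers, then*

$$
\mathbb E\sum_U|m_U-n_U|\le\frac{G_u(X)}\eta,
\qquad
\mathbb E\,\mathsf W\Big(\sum_Un_U\delta_{z_U},\sum_Um_U\delta_{z_U}\Big)\le\frac{uG_u(X)}\eta .
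$$

*Proof.* Use noise scale $4d(i+1)^2/\eta$ on the $d$ binary levels that cut cubes of side $2^{i+1}u$ into cubes of side $2^iu$. The total privacy loss is at most $\eta\pi^2/12\le\eta$. In expectation, at most $8d^2(i+1)^2O(X,2^iu)/\eta$ pairs separate on these levels. Each contributes at most $2$ to the first quantity and at most $2^{i+1}u$ to the second. ∎

Our root cubes have side at most $4$. Since $O(X,u)\le3^dN(S_X,u)$ and $k>1$,

$$
G_u(X)\le C(d,A,k)\,u^{-k}\qquad\text{for }X\in\mathcal C_n(A,k). \tag{2}
$$

Replacing one record changes each $O(X,u)$ by at most one. It therefore changes $uG_u(X)$ by at most $16d^2r^2\operatorname{side}(\Gamma)$.

## 4 Algorithms

### 4.1 Fixed-Rule Draft-and-Repair

Fix powers of two $\rho,\kappa$ with $4\rho\le\kappa$, and positive integers $M,q$. Put $D=\kappa^d$ and

$$
\mathcal P=\{0,\dots,M\}^D,\qquad \mathcal Y=\{y\in(q^{-1}\mathbb Z_{\ge0})^D:\ |y|\le2MD\}.
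$$

We regard these vectors as measures on $[\kappa]^d$, and call the elements of $\mathcal P$ *patterns*. A stochastic kernel $K$ from $\mathcal P$ to $\mathcal Y$ has loss

$$
\ell_K(p)=\sum_yK(y\mid p)\,\mathsf T_\rho(p,y).
$$

It has *width $\omega$* if there is one $\alpha\in[0,\omega]$ such that

$$
e^{-\alpha}K(y\mid p)\le K(y\mid p+\mathbf e)\le e^{\omega-\alpha}K(y\mid p) \tag{3}
$$

for all $y$, and all $p$ and unit vectors $\mathbf e$ with $p,\,p+\mathbf e\in\mathcal P$.

A *rule* is a tuple $(v,\eta,\rho,\kappa,M,q,K)$. Here $v\in[0,1)$ and $\eta>0$ are rational, and $K$ has rational entries and width $\varepsilon-4\eta$. There are countably many rules.

A rule is run at a pixel side $\xi=2^{-j}$ for which $h:=\kappa\xi\le1$. Put $R=\rho\xi$ and $\Gamma=[v-2,v+2)^d$. Pixels, cells and blocks are the dyadic subcubes of $\Gamma$ of sides $\xi$, $R$ and $h$, respectively.

**Algorithm 1: Draft-and-Repair**

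1. Move each record to its pixel center, obtaining $\widetilde X$. Let $p_Q$ be the vector of pixel counts in block $Q$. Compute $(m_Q)=\mathrm{PMM}(X,h,\eta)$.
2. Form a draft $Y$ independently in each block.
   - If $m_Q=0$, set $Y_Q=0$.
   - If $0<m_Q\le M/2$, draw $Y_Q\sim K(\cdot\mid p_Q\wedge M)$, where $\wedge$ is the entrywise minimum.
   - If $m_Q>M/2$, add independent $\mathrm{LapZ}(2/\eta)$ noise to the entries of $p_Q$, and let $Y_Q$ be the positive part.
3. Split all masses into atoms of mass $1/q$. In each block, find the lexicographically smallest optimal plan for the cost $\mathsf T_R$ between $\widetilde X$ and $Y$. Let $Z$ consist of the matched atoms of $Y$ and the unmatched atoms of $\widetilde X$. Then $|Z|=n$. The measure $Z$ is not released.
4. Run $\mathrm{PMM}(\cdot,R,\eta/q)$ on the $qn$ atoms of $Z$. Divide the counts by $q$ to obtain cell masses $m_U$.
5. In each cell $U$, delete draft atoms or add atoms at its center until the mass is $m_U$. Project the resulting $qn$ points onto $\Omega$ and output them.

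The *score* of the candidate $a=(\text{rule},\xi)$ is

$$
B_a(X)=\xi\Big[\,n+\sum_{Q:\,p_Q\ne0}\ell_K(p_Q\wedge M)
+\frac{\rho+\ell_K(0)}\eta\,G_h(X)+\frac{4\rho Dn}{\eta M}
+\frac{2\cdot7^d\rho}\eta\,G_R(X)\Big]. \tag{4}
$$

### 4.2 Adaptive Draft-and-Repair

Let $J=\lceil\log_2(\varepsilon n)\rceil+1$, and fix an enumeration of the rules. Each rule has a computable *cost* $\tau\ge\varepsilon/\eta$, independent of $n$, with two properties (see Appendix A.3):

- Its scores at levels $j\le J$ have sensitivity at most $\tau J^2/\varepsilon$.
- Generating it, scoring it at all these levels, and running it take expected time at most $\tau nJ$.

The *library* is the longest initial segment of the enumeration with total cost at most $\log_2J$. Every fixed rule belongs to the library once $n$ is large.

The candidate set $\mathcal A$ contains every library rule at every admissible $\xi=2^{-j}$ with $j\le J$. It also contains a *plain* candidate for each $u=2^{-r}$ with $0\le r\le J$. That candidate runs $\mathrm{PMM}(X,u,\varepsilon/2)$ on $\Gamma=\Omega$, outputs cell centers, and has score $nu+2uG_u(X)/\varepsilon$.

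**Algorithm 2: Adaptive Draft-and-Repair ($\mathcal M^\star$)**

1. Set $\varepsilon_{\rm sel}=\varepsilon/J$ and $\Delta=32d^2J^3/\varepsilon$.
2. Draw $a\in\mathcal A$ with probability proportional to $\exp(-\varepsilon_{\rm sel}B_a(X)/(2\Delta))$.
3. Run $a$ with fresh randomness.

## 5 Theoretical Guarantees

### 5.1 Fixed-Rule Draft-and-Repair

**Theorem 1 (Fixed rule).** *Algorithm 1 is $(\varepsilon-\eta)$-DP. Its output $Y'$ satisfies $n\,\mathbb EW_1(\mu_X,\mu_{Y'})\le B_a(X)$ for every $X$.*

*Proof sketch.* By (3), the kernel spends its budget only once, even when a replacement affects two blocks. An alternating-path argument shows that one replacement changes at most $q$ atoms of $Z$. For accuracy, the repair charges each unmatched atom no more than its price in $\mathsf T_R$. See Appendices A.1 and A.2.

### 5.2 Adaptive Draft-and-Repair

**Theorem 2 (Exact minimax adaptivity).** *The mechanism $\mathcal M^\star$ is $\varepsilon$-DP and has the following guarantees.*

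*(a) Suppose $\varepsilon\le1$ and $X$ satisfies the external packing condition with $k\in[d]$. Then, with $C$ depending only on $C_{\rm pack}$,*

$$
\mathbb EW_1(\mu_X,\mu_{\mathcal M^\star(X)})\le C\Big(\frac{d^2}{\varepsilon n}\Big)^{1/k}+C\,\frac{d^2\log^5(\varepsilon n)}{\varepsilon^2n}.
$$

*(b) Fix $d$, $\varepsilon>0$ and a real $k\in(1,d]$. Let either*

- *(i) $\mathcal X_n=\mathcal C_n(A,k)$ for some $A\ge1$, or*
- *(ii) $\mathcal X_n=S^n$ for a $k$-tame set $S$.*

*Then, as $n\to\infty$,*

$$
\mathrm{err}(\mathcal M^\star,\mathcal X_n)\le\mathrm{OPT}(\mathcal X_n)+o(n^{-1/k}).
$$

*In case (i), and in case (ii) if $N(S,u)\gtrsim u^{-k}$, we have $\mathrm{OPT}(\mathcal X_n)\asymp n^{-1/k}$. Consequently*

$$
\frac{\mathrm{err}(\mathcal M^\star,\mathcal X_n)}{\mathrm{OPT}(\mathcal X_n)}\longrightarrow1 .
$$

Part (a) implies (1) up to a constant, so nothing is lost at finite $n$. Part (b) is the main result. The condition $N(S,u)\gtrsim u^{-k}$ holds whenever the Hausdorff measure $\mathcal H^k(S)$ is positive.

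*Proof sketch.* Start from a nearly optimal mechanism, and reduce its privacy budget slightly at small cost. Feed it datasets whose blocks are independent. Theorem 3 below converts its behavior into block kernels. Minimax and linear programming duality turn their average guarantees into a bound for every pattern. This gives a rule whose score is at most $n\,\mathrm{OPT}$ plus an arbitrarily small multiple of $n^{1-1/k}$. See Appendix A.3 for (a) and Appendix B for (b).

**Corollary 1 (A leading term free of $d$).** *If $S$ is $k$-tame, $k\ge2$, and $N(S,u)\le Au^{-k}$ for $0<u\le1$, then*

$$
\limsup_{n\to\infty}\,(\varepsilon n)^{1/k}\,\mathrm{err}(\mathcal M^\star,S^n)\le400A^{1/k}.
$$

This follows from Theorem 2(b) and Lemma 4 in Appendix C.2.

### 5.3 Runtime

We use the unit-cost arithmetic and noise-sampling model of [1]. The library takes expected time $O(nJ\log J)$, and the plain candidates take $O(ndJ)$. For fixed $d$ and $\varepsilon$, the total is $O(n\log n\log\log n)$. Shrinking the library replaces $\log\log n$ by any more slowly growing unbounded function, without affecting Theorem 2.

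## 6 Lower Bound and Sharpness

Our main lower bound is structural: no private mechanism has a smaller truncated loss than the best block kernels.

Fix $\rho,\mathcal P,\mathcal Y$ and a finite family $\mathcal D$ of pixel sets, called *labels*. Let $\mathcal P_\Sigma$ be the set of patterns supported in $\Sigma$. Given a finite index set $I$ with labels $\Sigma_i\in\mathcal D$, a *configuration* is a tuple $P\in\prod_{i\in I}\mathcal P_{\Sigma_i}$.

A randomized map $F$ from configurations to $\mathcal Y^I$ is *$\omega$-private* if

$$
\Pr[F(P+\mathbf e)=y]\le e^\omega\Pr[F(P+\mathbf e')=y] \tag{5}
$$

whenever $P$, $P+\mathbf e$ and $P+\mathbf e'$ are configurations. The added points $\mathbf e,\mathbf e'$ may lie in different blocks.

Let $\mathcal K_\omega$ be the compact set of families $(K_\Sigma)_{\Sigma\in\mathcal D}$ of kernels from $\mathcal P_\Sigma$ to $\mathcal Y$ that satisfy (3) with a *common* $\alpha$.

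**Theorem 3 (Decoupling).** *For $n$ in an infinite set, let $F_n$ be $\omega$-private on a labelled index set $I_n$. Suppose $\#\{i:\Sigma_i=\Sigma\}/n\to w_\Sigma\in(0,\infty)$ for each $\Sigma\in\mathcal D$. Draw $P_i\sim\pi_{\Sigma_i}$ independently, where each $\pi_\Sigma$ has full support on $\mathcal P_\Sigma$, and let $(Y_i)=F_n(P)$. Then some family in $\mathcal K_\omega$ satisfies*

$$
\sum_\Sigma w_\Sigma\sum_p\pi_\Sigma(p)\,\ell_{K_\Sigma}(p)\le\liminf_n\frac1n\,\mathbb E\sum_{i\in I_n}\mathsf T_\rho(P_i,Y_i).
$$

*Proof sketch.* The empirical distribution of the pairs $(P_i,Y_i)$ is nearly determined by a sample of $O(\sqrt n)$ indices. Given that sample, (5) still applies to all other indices. So the empirical kernels inherit (5) in the limit. See Appendix B.1.

A *coordinate $k$-cube* is a subset of $\Omega$ obtained by fixing $d-k$ coordinates. For unions of $L$ such cubes, [1, Proposition 1] places the risk between $c_k(\varepsilon n)^{-1/k}$ and $CL^{1/k}(d/(k-1))^{2/k}(\varepsilon n)^{-1/k}$. We obtain its exact asymptotic form.

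**Proposition 2 (Coordinate cubes).** *For each integer $k\ge2$ and each $\varepsilon>0$, there is a constant $\beta_k(\varepsilon)$ with the following property. In every ambient dimension, if $S$ is a union of $L$ distinct coordinate $k$-cubes, then*

$$
\mathrm{err}(\mathcal M^\star,S^n)\sim\mathrm{OPT}(S^n)\sim\beta_k(\varepsilon)\,(L/n)^{1/k}.
$$

*For fixed $\varepsilon$, we have $\beta_k(\varepsilon)=\frac12+O(k^{-1}\log k)$ as $k\to\infty$.*

In case (ii) of Theorem 2(b), tameness cannot be replaced by packing growth alone.

**Proposition 3 (Regularity is needed).** *Let $k\ge2$ be an integer, $d\ge4k+6$ and $\varepsilon\le1$. For every sequence of $\varepsilon$-DP mechanisms $\mathcal M_n$, there is a compact $S$ with $N(S,u)\asymp u^{-k}$ and*

$$
\limsup_n\frac{\mathrm{err}(\mathcal M_n,S^n)}{\mathrm{OPT}(S^n)}\ge c\,d^{1/k},
$$

*where $c>0$ is universal.*

The proofs are in Appendices C.3 and C.4.

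## 7 Conclusion

For fixed privacy budget and geometry, neither adaptivity nor near-linear running time costs a constant factor on packing-growth classes with $k>1$. For rectifiable and self-similar supports, knowing the support brings no first-order advantage either.

**Limitations.** Theorem 2(b) is asymptotic, and we give no rate for its error term. The library grows so slowly that the mechanism is not a practical proposal. We have no closed form for $\beta_k(\varepsilon)$. Exact constants for $k=1$, and for $\varepsilon$ tending to zero with $n$, are not covered.

## References

1. R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.
2. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
3. M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189, 2024.
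4. Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT, 2023.
5. Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
6. K. Donhauser et al. Certified private data release for sparse Lipschitz functions. AISTATS, 2024.
7. Y. He, T. Strohmer, R. Vershynin, Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. *Inf. Inference*, 2025.
8. A. McMillan, K. Talwar, F. Zhou. Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678, 2026.
9. V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566, 2024.
10. H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.
11. J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inform. Theory* 24, 1978.
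12. J. Beardwood, J. H. Halton, J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55, 1959.
13. F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.
14. A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 2008.
15. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
16. D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
17. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
18. T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20, 1998.
19. B. Piccoli, F. Rossi. On properties of the generalized Wasserstein distance. *Arch. Ration. Mech. Anal.* 222, 2016.
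20. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
21. H. Federer. *Geometric Measure Theory*. Springer, 1969.
22. J. E. Hutchinson. Fractals and self-similarity. *Indiana Univ. Math. J.* 30, 1981.
23. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

## A Draft-and-Repair

### A.1 Privacy

By integrality of transportation polytopes, the optimum in Step 3 of Algorithm 1 is attained by a matching of atoms.

**Lemma 2 (Stable matching).** *For a fixed draft, deleting one data atom deletes exactly one atom of $Z$ and leaves the rest unchanged.*

*Proof.* Up to a constant and scaling, the cost of a matching is the sum of $\|x-y\|-2R$ over its edges. Give each edge a vector weight, consisting of this number followed by the indicator vector of its pair of pixels. Order sums of weights lexicographically. All optimal matchings then induce the same plan, and hence the same $Z$.

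Let $\mathsf M$ be optimal before the data atom $x$ is deleted, and $\mathsf M'$ after. A component of $\mathsf M\triangle\mathsf M'$ that avoids $x$ can be switched in either matching. It therefore has net weight zero, and we switch it in $\mathsf M'$. What remains of the difference is either empty or an alternating path starting at $x$.

- If it is empty, then $x$ was unmatched, and $Z$ loses $x$.
- If the path ends at a draft atom, that atom becomes unmatched and leaves $Z$.
- If the path ends at a data atom, that atom becomes matched and leaves $Z$.

No other atom changes status. ∎

Step 1 spends $\eta$. Given its output, the noisy counts in Step 2 spend $\eta$, since their $\ell_1$-sensitivity is $2$.

For the kernel outputs, compare two adjacent datasets with the $n-1$ records they share. Adding one record changes at most one capped pattern, by one unit. By (3), it multiplies the joint probability of the kernel outputs by a factor in $[e^{-\alpha},e^{\varepsilon-4\eta-\alpha}]$. This interval also contains $1$. The two probabilities thus differ by a factor of at most $e^{\varepsilon-4\eta}$.

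Given the draft, Lemma 2 shows that adjacent datasets produce multisets $Z$ differing by at most $q$ replacements. Step 4 spends $\eta$ by group privacy, and Step 5 is post-processing. The total is $\varepsilon-\eta$.

### A.2 Accuracy

Rounding to pixel centers costs at most $\xi n$. Let $\mathsf T$ be the sum of the optimal costs in Step 3, and put $n_Q=|p_Q|$. Given the counts $(m_Q)$, the expected contribution of block $Q$ to $\mathsf T$ is bounded as follows.

| Case | Bound |
|---|---|
| $m_Q=0$ | $R\lvert n_Q-m_Q\rvert$ |
| $0<m_Q\le M/2$ and $n_Q>0$ | $\xi\ell_K(p_Q\wedge M)+R\lvert n_Q-m_Q\rvert$ |
| $0<m_Q\le M/2$ and $n_Q=0$ | $\xi\ell_K(0)\lvert n_Q-m_Q\rvert$ |
| $m_Q>M/2$ | $2RD/\eta$ |

The second row uses $|p_Q-p_Q\wedge M|\le(n_Q-M)_+\le|n_Q-m_Q|$. The last row applies to at most $2n/M$ blocks. By Lemma 1, $\mathbb E\mathsf T$ is at most the sum of the three middle terms of (4).

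By the definition of $Z$,

$$
\mathsf W(\widetilde X,Z)+R|Z-Y|\le\mathsf T. \tag{6}
$$

No optimal edge is longer than $2R$, so every atom of $Z$ is within $3R$ of a record. Hence $Z$ lies in $\Gamma$, and $G_R(Z)\le7^dG_R(X)$.

Let $Y'$ be the output before projection, viewed as a measure of mass $n$. Then

$$
|Y-Y'|=\sum_U|Y(U)-m_U|\le|Z-Y|+\sum_U|Z(U)-m_U|.
$$

Write a $1$-Lipschitz function on each cell as its value at the center plus a remainder of size at most $R/2$. Kantorovich duality gives

$$
\mathsf W(Z,Y')\le\frac R2|Z-Y'|+\mathsf W\Big(\sum_UZ(U)\delta_{z_U},\sum_Um_U\delta_{z_U}\Big).
$$

By Lemma 1 and the preceding bound, the expectation of the right side over Step 4 is at most $R|Z-Y|+\frac32RG_R(Z)/\eta$. Combining this with (6) gives the bound (4). Projection onto $\Omega$ does not increase the error. This proves Theorem 1. ∎

### A.3 Private selection and the finite-sample bound

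We first check that rule costs exist. The sum over blocks in (4) has sensitivity at most $2\max_p\ell_K(p)$. The other terms have sensitivity $O(J^2)$ by Section 3. Routing the records down the tree gives all occupancies and patterns in time $O(nJ)$. There are at most $2n$ nontrivial matching problems. Each is a transportation problem with $2D$ nodes, and can be solved by enumerating bases. The implied constants depend only on the rule and on $d$.

All scores have sensitivity at most $\Delta$, so the selection is $\varepsilon_{\rm sel}$-DP [20]. We have $\varepsilon_{\rm sel}\le\varepsilon/2$, and $\varepsilon_{\rm sel}\le\eta$ for every library rule. Hence $\mathcal M^\star$ is $\varepsilon$-DP.

We use the Gibbs inequality [1, Lemma 10]: drawing one of $m$ scores $s_a$ with probability proportional to $e^{-\gamma s_a}$ gives an expected score of at most $\min_as_a+(\log m)/\gamma$. Since $|\mathcal A|\le(J+1)^2$, Theorem 1 and Lemma 1 give

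$$
n\,\mathbb EW_1(\mu_X,\mu_{\mathcal M^\star(X)})\le\min_{a\in\mathcal A}B_a(X)+128d^2J^5/\varepsilon^2. \tag{7}
$$

Under the external condition, $O(X,u)\le C_{\rm pack}u^{-k}$ for $\Gamma=\Omega$ [1, Lemma 2]. For $k\ge2$, this gives $G_u\le192d^2C_{\rm pack}u^{-k}$. Put $u_0=(d^2/(\varepsilon n))^{1/k}$. If $u_0>1$, Theorem 2(a) is trivial. Otherwise it follows from (7) with the plain candidate $u\in[u_0,2u_0)$. For $k=1$, take $u=2^{-J}$, for which $uG_u\le16d^2C_{\rm pack}J^3$. ∎

## B Exact optimality

### B.1 Proof of Theorem 3

Pass to a subsequence attaining the lower limit. Let $m_\Sigma$ be the number of indices with label $\Sigma$, and define the bounded random array

$$
\widehat K_\Sigma(y\mid p)=\frac1{m_\Sigma\,\pi_\Sigma(p)}\sum_{i:\,\Sigma_i=\Sigma}\mathbf 1\{P_i=p,\ Y_i=y\}.
$$

By the law of large numbers, $\sum_y\widehat K_\Sigma(y\mid p)\to1$ in probability.

Fix labels $\Sigma,\Sigma'$, outputs $y,y'$, and patterns $p,\,p+\mathbf e\in\mathcal P_\Sigma$ and $p',\,p'+\mathbf e'\in\mathcal P_{\Sigma'}$. Set

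$$
\Phi(K)=K_\Sigma(y\mid p+\mathbf e)\,K_{\Sigma'}(y'\mid p')-e^\omega K_\Sigma(y\mid p)\,K_{\Sigma'}(y'\mid p'+\mathbf e').
$$

We claim that $\mathbb E\,\Phi(\widehat K)_+\to0$.

Independently of everything else, sample $\lfloor\sqrt n\rfloor$ indices with replacement from each label class. Call the set of sampled indices $\mathcal U$. Let $\widetilde K$ be the analogue of $\widehat K$ obtained by averaging over the sample. Then $\mathbb E|\Phi(\widetilde K)-\Phi(\widehat K)|=O(n^{-1/4})$. The event $\mathcal E=\{\Phi(\widetilde K)>0\}$ is determined by the sample, the patterns indexed by $\mathcal U$, and the outputs.

Expand $\Phi(\widehat K)$ as an average of bounded terms $\Phi_{ii'}$, over pairs of indices with labels $\Sigma$ and $\Sigma'$. Condition on the sample, and take distinct $i,i'\notin\mathcal U$. Condition also on all patterns other than $P_i$ and $P_{i'}$. With $\mathcal E'=\mathcal E\cap\{Y_i=y,\,Y_{i'}=y'\}$, independence shows that the conditional mean of $\Phi_{ii'}\mathbf 1_{\mathcal E}$ is

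$$
\Pr(\mathcal E'\mid P_i=p+\mathbf e,\ P_{i'}=p')-e^\omega\Pr(\mathcal E'\mid P_i=p,\ P_{i'}=p'+\mathbf e').
$$

Under this conditioning, $\mathcal E'$ depends only on the outputs. The displayed quantity is therefore nonpositive by (5). The excluded pairs form an $O(n^{-1/2})$ fraction of all pairs. Hence

$$
\mathbb E\,\Phi(\widehat K)_+\le\mathbb E[\Phi(\widetilde K)\mathbf 1_{\mathcal E}]+o(1)\le\mathbb E[\Phi(\widehat K)\mathbf 1_{\mathcal E}]+o(1)\le o(1).
$$

Let $K$ be a subsequential limit in distribution of $\widehat K$. Almost surely, it is a family of stochastic kernels satisfying all of the finitely many inequalities $\Phi(K)\le0$.

Summing these inequalities over $y'$, and separately over $y$, shows that $K_\Sigma(y\mid p+\mathbf e)$ and $K_\Sigma(y\mid p)$ vanish together. The inequalities then say that all ratios $K_\Sigma(y\mid p+\mathbf e)/K_\Sigma(y\mid p)$ lie within a factor $e^\omega$ of one another. Since each row sums to one, the least ratio is at most $1$ and the greatest is at least $1$. Taking $e^{-\alpha}$ to be the least ratio shows that $K\in\mathcal K_\omega$.

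Finally,

$$
\frac1n\sum_i\mathsf T_\rho(P_i,Y_i)=\sum_\Sigma\frac{m_\Sigma}n\sum_p\pi_\Sigma(p)\,\ell_{\widehat K_\Sigma}(p).
$$

Pass to the limit in expectation, and choose a realization of $K$ whose loss is at most its mean. ∎

### B.2 Slack in the budget and the sample size

For the rest of Appendix B, $\mathcal X_n$ is a class from Theorem 2(b). Put $t=n^{-1/k}$ and $\mathrm{OPT}_n=\mathrm{OPT}(\mathcal X_n)$. Constants $C$ may depend on $d$, $\varepsilon$ and the class, but not on $\delta$ or $n$. By Lemma 1 and (2), $\mathrm{OPT}_n\le Ct$.

**Lemma 3 (Slack).** *Let $0<\delta<1$ and $n^+=n+\lceil\delta n\rceil$. There is $\omega\in(0,\varepsilon)$, depending only on $\varepsilon$ and $\delta$, with the following property for large $n$. Some permutation-invariant $\omega$-DP mechanism on $\Omega^{n^+}$ outputs a measure $\nu$ of mass $n^+$ such that*

$$
\mathbb E\,\mathsf W(X,\nu)\le n\,\mathrm{OPT}_n+C\delta^{1-1/k}nt\qquad\text{for all }X\in\mathcal X_{n^+}.
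$$

*Proof.* Permute the records uniformly at random. Give the first $n$ to an $\varepsilon$-DP mechanism with error at most $\mathrm{OPT}_n+1/n$. Give the rest to PMM with budget $\varepsilon/2$ and cell side of order $(\delta n)^{-1/k}$. Add the two outputs, weighted by the numbers of records. The class is closed under deleting records, so Lemma 1 and (2) give the error bound.

For privacy, fix an event and two datasets that differ in record $i$. Let $a,a'$ be its probabilities under the two datasets, given that $i$ is in the first part. Let $b,b'$ be the corresponding probabilities given that $i$ is in the second part. Then $a\le e^\varepsilon a'$ and $b\le e^{\varepsilon/2}b'$. Swapping $i$ with a uniformly chosen record of the other part shows that $a'\le e^{3\varepsilon/2}b'$.

Record $i$ is in the second part with probability at least $\delta/2$. The unconditional probabilities $s,s'$ therefore satisfy $s'\le e^{3\varepsilon/2}b'$ and

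$$
s\le e^\varepsilon s'-\tfrac\delta2(e^\varepsilon-e^{\varepsilon/2})b'\le\big(e^\varepsilon-\tfrac\delta2(e^{-\varepsilon/2}-e^{-\varepsilon})\big)s' .
$$

Take $e^\omega$ to be the last factor. ∎

### B.3 Proof of Theorem 2(b)

Take any datasets $X=X_n\in\mathcal X_n$, with $n$ in an infinite set, and any $\delta\in\{1/2,1/4,\dots\}$. We show that, along a subsequence,

$$
\min_{a\in\mathcal A}B_a(X)\le n\,\mathrm{OPT}_n+C\delta^{1-1/k}nt. \tag{8}
$$

The penalty in (7) is $o(nt)$, and $\delta$ is arbitrary. So (8) rules out a sequence on which the error exceeds $\mathrm{OPT}_n$ by a fixed multiple of $t$. The order of $\mathrm{OPT}_n$ is established in Appendix C.2.

**Step 1: parameters.** Take $\omega$ from Lemma 3, and a rational $\eta>0$ with $\omega+7\eta\le\varepsilon$. Let $\xi$ be the power of two in $(\delta t/8,\delta t/4]$. Since $k>1$, we have $\xi\ge2^{-J}$ for large $n$. All parameters chosen below are independent of $n$.

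By (2), $G_{s\xi}(X)\le C(8/\delta)^ks^{-k}n$ for each fixed power of two $s$. The same bound holds for the number of grid cubes of side $s\xi$ that meet $S_X$, or that meet $S$ in case (ii). Using $k>1$, fix $\rho$ so large that

$$
2\cdot7^d\rho\,G_R(X)/\eta\le n .
$$

Fix an odd integer $H\ge d\rho$ and a power of two $H'\ge4H$. For a large power of two $\kappa$, put $g=\kappa/H'$ and $\kappa'=\delta g/4$. The *core* of a block is what remains after removing $g$ layers of pixels along every face. Define a family $\mathcal D$ of labels as follows.

- In case (i), cut the core into sub-blocks of $\kappa'$ pixels per side. Let $\mathcal D$ consist of all unions of sub-blocks. Its size does not depend on $\kappa$.
- In case (ii), let $\mathcal D$ consist of the intersections of members of $\mathcal D_\kappa$ with the core.

In both cases, $\Lambda:=1+\rho\log(|\mathcal D|+1)/\eta$ is $o(\kappa^k)$. Fix $\kappa$ so large that $g\ge3\rho$, $\kappa'\ge1$, and

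$$
(\rho+\Lambda)(1+1/\eta)\,C(8/\delta)^k\kappa^{-k}\le1. \tag{9}
$$

Then fix $M\ge4\rho D/\eta$ and $q\ge\rho D$.

Consider the shifts $v\in\{0,1/H,\dots,(H-1)/H\}$. Since $H$ is odd and $1/h$ is a power of two, they are distinct multiples of $h/H$ modulo $h$. The removed layers occupy an interval of length $2g\xi<h/H$ modulo $h$. So each coordinate of a record lies in a removed layer for at most one shift. For some shift, therefore,

$$
\text{at most }dn/H\le n/\rho\text{ records lie outside the cores.} \tag{10}
$$

Pass to a subsequence on which this shift is constant.

**Step 2: labels and constraints.** Let $z_\star$ be the first record, and leave its block unlabelled.

- In case (i), label every other occupied block $Q$ by the union $\Sigma_Q$ of its occupied sub-blocks.
- In case (ii), label every other block that meets $S$ and has a description in $\mathcal D_\kappa$ by that description, intersected with the core.

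Pass to a subsequence on which $\#\{Q:\Sigma_Q=\Sigma\}/n\to w_\Sigma$ for every $\Sigma$. Remove the labels with $w_\Sigma=0$ from $\mathcal D$ and from the blocks. Let $I$ be the set of blocks still labelled. All but $o(n)$ occupied blocks belong to $I$, and $\Lambda|I|\le n$ by (9).

For a pattern $p$, let $p^\circ$ be its restriction to the core. Put $x_Q=(p_Q\wedge M)^\circ$, so that $x_Q\in\mathcal P_{\Sigma_Q}$ for $Q\in I$.

Let $\phi_0(p)=|p|$ and $b_0=1$. In case (i) only, add constraints indexed by $1\le i\le g$. Let $\phi_i(p)$ be the packing number of the support of $p$ at separation $i$, in pixel units. Pass to a subsequence on which

$$
b_i=\lim\frac1n\sum_{Q\in I}\phi_i(x_Q)
$$

exists. Each $\phi_i$ is nondecreasing in $p$ and vanishes at $0$.

Fix $0<\theta\le\min\{\delta,\ \frac12g^{-k}(1-(1+\delta/2)^{-k})\}$. Call a configuration $P$ *feasible* if $\sum_{Q\in I}\phi_i(P_Q)\le(b_i+\theta)n$ for every $i$.

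**Step 3: a private estimator for configurations.** List the points of a configuration $P$, taken at pixel centers, in a fixed order. Append infinitely many copies of $z_\star$, and let $P^+$ consist of the first $n^+$ entries.

Both $(P+\mathbf e)^+$ and $(P+\mathbf e')^+$ contain the first $n^+-1$ entries of the list for $P$. As multisets, they differ by at most one replacement. If $P$ is feasible, then $P^+$ contains all of $P$.

We define a map $\psi$, applied to each record, such that $\psi(P^+)\in\mathcal X_{n^+}$ for feasible $P$. In case (ii), $\psi$ fixes $z_\star$ and moves each pixel center of a label to a point of $S$ within $4\xi$.

In case (i), $\psi$ is the homothety with ratio $1/(1+\delta)$ about the center of $\Omega$. The support $T$ of $P^+$ lies within $\kappa'\xi$ of $S_X$, so $\psi(T)\subset\Omega$ for large $n$. For feasible $P$, we verify $N(T,(1+\delta)u)\le Au^{-k}$ in three ranges of $u\in(0,1]$.

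- If $u\le t/2$, the packing number is at most $n^+\le2n\le u^{-k}$.
- If $u\ge g\xi/2$, then $\delta u\ge2\kappa'\xi$. Hence $N(T,(1+\delta)u)\le N(S_X,u)\le Au^{-k}$.
- Otherwise, put $i=\lceil(1+\delta)u/\xi\rceil\le g$. Distances between pixel centers are multiples of $\xi$, so for large $n$,

$$
N(T,(1+\delta)u)\le1+\sum_{Q\in I}\phi_i(P_Q)\le\sum_{Q\in I}\phi_i(x_Q)+2\theta n.
$$

In this last range, note that distinct cores are more than $g$ pixels apart. The packings counted by the $\phi_i(x_Q)$ therefore combine into one packing. Since $\xi\le\delta u/2$,

$$
\sum_{Q\in I}\phi_i(x_Q)\le N(S_X,(i-1)\xi)\le A(1+\delta/2)^{-k}u^{-k}.
$$

Also $n\le g^ku^{-k}$. The choice of $\theta$ now gives the required bound.

Apply the mechanism of Lemma 3 to $\psi(P^+)$. In case (i), apply $\psi^{-1}$ to its output. Round the result to pixel centers and call it $\nu$. For feasible $P$,

$$
\mathbb E\,\mathsf W(P^+,\nu)\le(1+\delta)\big(n\,\mathrm{OPT}_n+C\delta^{1-1/k}nt\big)+5\xi n^+ .
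$$

For $Q\in I$, let $Y_Q$ be the restriction of $\nu$ to the points within $R$ of a core pixel center of $Q$. From an optimal plan for $\mathsf W(P^+,\nu)$, keep only the pairs that join $P_Q$ to $Y_Q$ for the same $Q$.

A discarded pair with one endpoint in some $P_Q$ or $Y_Q$ has length at least $R$. One with both endpoints in such measures has length at least $2R$. These bounds hold because $g\ge3\rho$ and $z_\star$ lies in no block of $I$. Hence

$$
\xi\sum_{Q\in I}\mathsf T_\rho(P_Q,Y_Q)\le\mathsf W(P^+,\nu).
$$

Round the entries of $Y_Q$ down to multiples of $1/q$. This adds at most $\rho D/q\le1$ to each term of the sum. If $|Y_Q|>2MD$, replace $Y_Q$ by $0$, which does not increase the loss.

We have built an $\omega$-private map into $\mathcal Y^I$. For a suitable constant $C_1$, and along a further subsequence, it satisfies

$$
\mathbb E\sum_{Q\in I}\mathsf T_\rho(P_Q,Y_Q)\le(V+o(1))n,
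\qquad
V:=\lim\frac{\mathrm{OPT}_n+C_1\delta^{1-1/k}t}{\xi}, \tag{11}
$$

uniformly over feasible $P$. On every configuration, the loss is $O(n)$.

**Step 4: duality.** Let $\Pi$ be the polytope of families of distributions $\pi=(\pi_\Sigma)$ such that

$$
\sum_\Sigma w_\Sigma\,\mathbb E_{\pi_\Sigma}\phi_i\le b_i+\theta/2\qquad\text{for all }i .
$$

Point masses at $0$ satisfy these constraints strictly. So families of full support are dense in $\Pi$. For such a family, independent patterns form a feasible configuration with probability tending to one. Theorem 3 and (11) give

$$
\min_{K\in\mathcal K_\omega}\sum_\Sigma w_\Sigma\,\mathbb E_{\pi_\Sigma}\ell_{K_\Sigma}\le V.
$$

By continuity, this holds for all $\pi\in\Pi$.

Apply the minimax theorem to $\Pi$ and the convex hull of the loss vectors of $\mathcal K_\omega$. It gives a finite mixture of families whose average losses $\bar\ell_\Sigma$ satisfy

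$$
\max_{\pi\in\Pi}\sum_\Sigma w_\Sigma\,\mathbb E_{\pi_\Sigma}\bar\ell_\Sigma\le V .
$$

Linear programming duality gives numbers $c_\Sigma$ and a vector $\lambda\ge0$ with

$$
\bar\ell_\Sigma(p)\le c_\Sigma+\lambda\cdot\phi(p)\quad(p\in\mathcal P_\Sigma),
\qquad
\sum_\Sigma w_\Sigma c_\Sigma+\lambda\cdot b\le V. \tag{12}
$$

Taking $p=0$ shows that $c_\Sigma\ge0$. If $\mathcal D$ is empty, (12) holds with $\lambda=0$.

**Step 5: the rules.** Adjoin to $\mathcal D$ a null label, with no pixels, with $c_\Sigma=0$, and with output $0$. For each family in the mixture, define a kernel on all of $\mathcal P$ in two stages.

1. Draw a label $\Sigma$ with probability proportional to $\exp(-\eta s_\Sigma(p)/\rho)$, where $s_\Sigma(p)=c_\Sigma+\rho\,|p-p|_\Sigma|$ and $p|_\Sigma$ is the restriction of $p$ to $\Sigma$.
2. Apply $K_\Sigma$ to $p|_\Sigma$.

Adding a point multiplies each label probability by a factor in $[e^{-\eta},e^\eta]$. The kernels $K_\Sigma$ share one $\alpha$, so the new kernel has width $\omega+2\eta\le\varepsilon-5\eta$. Approximate it by a rational kernel with the same zero entries, with width $\varepsilon-4\eta$, and with losses changed by at most $1$. This gives finitely many rules. All of them belong to the library for large $n$.

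Let $\bar\ell$ be their loss, averaged over the mixture. Every label lies in the core, so $\phi(p|_\Sigma)\le\phi(p^\circ)$. The triangle inequality, (12) and the Gibbs inequality give

$$
\bar\ell(p)\le s_\Sigma(p)+\lambda\cdot\phi(p^\circ)+\Lambda\quad\text{for every }\Sigma,
\qquad
\bar\ell(0)\le\Lambda. \tag{13}
$$

Apply (13) to $p_Q\wedge M$, with $\Sigma=\Sigma_Q$, for the occupied blocks in $I$. The remaining $o(n)$ occupied blocks have bounded loss. By (10) and (12),

$$
\sum_{Q:\,p_Q\ne0}\bar\ell(p_Q\wedge M)
\le n\Big(\sum_\Sigma w_\Sigma c_\Sigma+\lambda\cdot b\Big)+\rho\cdot\frac n\rho+\Lambda|I|+o(n)
\le(V+2+o(1))n .
$$

The score (4) is affine in $\ell_K$. By Step 1 and $\bar\ell(0)\le\Lambda$, each of the four other terms in its bracket has mixture average at most $n$. Some rule in the mixture therefore has score at most $\xi n(V+6+o(1))$. By the definition of $V$ and $\xi\le\delta t/4$, this proves (8). ∎

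## C Geometry and sharpness

### C.1 Proof of Proposition 1

Say that a set $F$ *approximates* $S$ in a block $Q$ if $S\cap Q\subset F^{+\xi}$ and $F\cap Q^{+2\xi}\subset S^{+2\xi}$. In that case, the pixels with centers within $2\xi$ of $F$ describe $S$ in $Q$. It suffices to find $\kappa^{O(1)}$ choices of $F$, in block coordinates, that work for all but $o(\xi^{-k})$ blocks.

**Self-similar sets.** Under the open set condition, $N(S,u)\asymp u^{-k}$. Also, $S$ is a union of similar copies of itself with diameters comparable to $\kappa\xi$, of which boundedly many meet any block [22, §5.3]. Rescale the block to unit side. The similarities defining these copies then lie in a fixed compact set. Round their parameters to a sufficiently small multiple of $1/\kappa$, and let $F$ be the union of the rounded copies.

**Rectifiable sets.** The bound $N(S,u)=O(u^{-k})$ follows from the Lipschitz parametrization. Round base points and orthonormal frames to obtain $\kappa^{O(1)}$ affine $k$-planes. We choose them so that every $k$-plane meeting $Q^{+\xi}$ is within $\xi/4$ of one of them throughout $Q^{+3\xi}$, in both directions.

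We use two results of Federer [21, 3.2.29 and 3.2.39]:

- A $k$-rectifiable set is covered, up to an $\mathcal H^k$-null set, by countably many $C^1$ submanifolds of dimension $k$.
- A closed $k$-rectifiable set has Minkowski content equal to its $\mathcal H^k$ measure.

Given $\gamma>0$, choose finitely many disjoint compact sets $E_i\subset S$, each inside a $C^1$ submanifold $\mathcal N_i$, whose union $E$ satisfies $\mathcal H^k(S\setminus E)\le\gamma$.

First discard the blocks containing a point of $S$ farther than $\xi/4$ from $E$. The Euclidean ball of radius $\xi/8$ about such a point lies in the Euclidean $\xi/8$-neighborhood of $S$, and is disjoint from that of $E$. The difference of these neighborhoods has volume at most $C(\gamma+o(1))\xi^{d-k}$. Balls from different blocks have bounded overlap. So at most $C(\gamma+o(1))\xi^{-k}$ blocks are discarded.

For small $\xi$, every remaining block $Q$ that meets $S$ lies near exactly one $E_i$. Discard $Q$ if $\mathcal N_i\cap Q^{+3\xi}$ contains a point farther than $\xi$ from $E_i$. Each such block accounts for measure at least $c\xi^k$ of $(\mathcal N_i\setminus E_i)\cap E_i^{+2\kappa\xi+5\xi}$, with bounded overlap. The measure of this set tends to zero, so only $o(\xi^{-k})$ further blocks are discarded.

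In each remaining block, take a point of $E_i$ within $\xi/4$ of $Q$. Near $Q$, the manifold $\mathcal N_i$ and its tangent plane at that point are within $o(\xi)$ of each other, uniformly by compactness. The rounded tangent plane then approximates $S$ in $Q$. The list of planes does not depend on $\gamma$, so we may let $\gamma\to0$. ∎

### C.2 The order of the minimax risk

The following estimates are standard variants of arguments in [3, 4].

**Lemma 4 (Known supports).** *If $N(S,u)\gtrsim u^{-k}$ for small $u$, then $\mathrm{OPT}(S^n)\gtrsim_\varepsilon n^{-1/k}$. If $k\ge2$ and $N(S,u)\le Au^{-k}$ for $0<u\le1$, then $\mathrm{OPT}(S^n)\le400(A/(\varepsilon n))^{1/k}$.*

*Proof.* For the lower bound, take $2n$ points $z_{i,0},z_{i,1}\in S$ separated by $u\asymp n^{-1/k}$. Let record $i$ be $z_{i,b_i}$, where the $b_i$ are independent fair bits. The functions $f_{i,b}(x)=(u/2-\|x-z_{i,b}\|)_+$ are positive on disjoint sets. For the output measure $\nu$, privacy gives

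$$
\mathbb E\int f_{i,b_i}\,d\nu\le e^\varepsilon\,\mathbb E\int f_{i,1-b_i}\,d\nu .
$$

The sum of all $2n$ integrals is at most $u/2$. Testing against $\sum_if_{i,b_i}$ gives $\mathbb EW_1\ge u/(2(1+e^\varepsilon))$.

For the upper bound, take maximal $2^{-l}$-separated sets $T_l\subset S$ for $0\le l\le r$. Attach each record to a nearest point of $T_r$, and each point of $T_l$ to a nearest point of $T_{l-1}$. Release the level-$l$ counts with Laplace noise of scale $4(r-l+1)^2/\varepsilon$. This is $\varepsilon$-DP.

Between measures of equal mass on $T_r$, the transport cost is at most the sum over levels of $2^{1-l}$ times the $\ell_1$ distance of their counts. Choose the measure of mass $n$ closest to the noisy counts in this weighted distance, and normalize it. Its expected error is at most

$$
2^{-r}+\frac{16A}{\varepsilon n}\sum_{l=0}^r(r-l+1)^22^{l(k-1)}\le2^{-r}\Big(1+\frac{192A\,2^{rk}}{\varepsilon n}\Big).
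$$

With $u_0=(A/(\varepsilon n))^{1/k}$, choose $2^{-r}\in[u_0,2u_0)$. If $u_0>1$, the claim is trivial. ∎

For case (i) of Theorem 2(b), take the product of $d$ two-piece Cantor sets with ratio $2^{-d/k}$, or the cube if $k=d$. A sufficiently small similar copy $S$ satisfies $cu^{-k}\le N(S,u)\le Au^{-k}$. Hence $\mathrm{OPT}(\mathcal C_n(A,k))\ge\mathrm{OPT}(S^n)\gtrsim n^{-1/k}$.

### C.3 Proof of Proposition 2

Let $S$ and $S'$ be unions of $L$ and $L'$ distinct coordinate $k$-cubes in $\Omega$. We prove

$$
\limsup_n\,(n/L')^{1/k}\,\mathrm{OPT}(S'^{\,n})\le\liminf_n\,(n/L)^{1/k}\,\mathrm{OPT}(S^n). \tag{14}
$$

Run Steps 1–4 of Appendix B.3 for $S$, along a subsequence attaining the lower limit. Take $\mathcal D_\kappa$ to consist of *slabs*, the pixel sets obtained by fixing $d-k$ indices. Only $O(\xi^{1-k})$ blocks meet two components of $S$ or the relative boundary of a component. Enlarge the constant $C$ in Step 1 so that it also covers the rescaled copies of $S'$ below.

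Steps 2–4 do not use (10). We may thus take $H>dL$ and choose the shift so that no fixed coordinate of a component of $S$ lies in a removed layer. Every label is then the nonempty core of a slab, and

$$
w:=\sum_\Sigma w_\Sigma=\lim L(\kappa\xi)^{-k}/n>0 .
$$

Choose the label with the least value $c=c_\Sigma$ in (12), and project the outputs of its kernels onto its slab. This preserves (3) and does not increase the loss. All slabs that meet the core are isometric, by maps that preserve their cores. We can therefore copy these kernels to every such slab. Now all labels have the same constant $c$, and $wc+\lambda\le V$.

For any large $n'$, define $\xi'$ by $L'(\kappa\xi')^{-k}=wn'$. Choose $\zeta\in(1/2,1]$ so that $\zeta\xi'$ is a power of two. Note that $(\zeta\xi')^{-k}\le2^kL(8/\delta)^kn'$, so the estimates of Step 1 hold at this pixel side.

At this pixel side, $\zeta S'$ meets $(w+o(1))n'$ blocks. All but $o(n')$ of them meet only one component, and in those blocks the data in the core lie in one slab. For $X'\in S'^{\,n'}$, choose the shift so that (10) holds for $\zeta X'$. Step 5 gives

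$$
\min_aB_a(\zeta X')\le\zeta\xi'n'(V+7),
$$

uniformly in $X'$. Run $\mathcal M^\star$ on $\zeta X'$, rescale its output, and project onto $\Omega$. By (7), $\mathrm{OPT}(S'^{\,n'})\le\xi'(V+8)$ for large $n'$.

Since $(n'/L')^{1/k}\xi'=\kappa^{-1}w^{-1/k}=\lim(n/L)^{1/k}\xi$, this proves (14) up to an error $C\delta^{1-1/k}$. Let $\delta\to0$.

By (14), the normalized risks of all such unions converge to one limit $\beta_k(\varepsilon)$. Coordinate projection is a $1$-Lipschitz retraction onto a coordinate cube, so the limit equals that for $[0,1]^k$ and does not depend on $d$. Theorem 2(b) gives the claim for $\mathcal M^\star$.

It remains to estimate $\beta_k(\varepsilon)$. On $[0,1]^k$, Lemma 1 gives error at most $u/2+192k^2u^{1-k}/(\varepsilon n)$ for dyadic $u$. Taking $n=\lceil k^3u^{-k}/\varepsilon\rceil$ and $u\to0$ yields

$$
\beta_k(\varepsilon)\le\Big(\frac12+\frac{192}k\Big)(k^3/\varepsilon)^{1/k}.
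$$

Conversely, draw the records independently and uniformly from $[0,1]^k$. Resampling one record shows that the expected output mass within distance $r$ of it is at most $e^\varepsilon(2r)^k$. Therefore

$$
\mathbb EW_1\ge\int_0^\infty\big(1-ne^\varepsilon(2r)^k\big)_+\,dr=\frac k{2(k+1)}\,(ne^\varepsilon)^{-1/k}.
$$

The two bounds give the stated expansion. ∎

### C.4 Proof of Proposition 3

We apply the packing argument of [23] to a random Cantor set. For each nonempty finite word $a$ over the alphabet $\{0,1\}^{2k}$, let $v_a\in\{0,1\}^d$ consist of the last letter of $a$, followed by $d-2k$ independent fair bits. Put

$$
x_a=\sum_{j\le|a|}3\cdot4^{-j}v_{a|j},
$$

where $a|j$ is the prefix of length $j$. Let $S$ be the closure of the set of all $x_a$.

The $4^{kl}$ points with $|a|=l$ are $3\cdot4^{-l}$-separated in their first $2k$ coordinates. The descendants of each lie in a set of diameter at most $4^{-l}$. Hence $u^{-k}\lesssim N(S,u)\le2\cdot4^ku^{-k}$, and Lemma 4 gives $\mathrm{OPT}(S^n)\le C(\varepsilon n)^{-1/k}$ with $C$ universal.

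Put $m=\lfloor(d-2k-1)(\ln2)/\varepsilon\rfloor\ge d/(3\varepsilon)$ and $n=m4^{kl}$. Let $X$ contain $m$ copies of each $x_a$ with $|a|=l$, and let $\nu$ be the output measure. Let $B_a$ be the ball of radius $4^{-l}$ about $x_a$. Let $U_a$ be the union of the $2^{d-2k}$ disjoint positions that $B_a$ takes as $v_a$ varies. The sets $U_a$ are disjoint.

Resampling $v_a$ changes at most $m$ records and leaves $U_a$ fixed. Group privacy gives

$$
\mathbb E\,\nu(B_a)\le e^{\varepsilon m}2^{2k-d}\,\mathbb E\,\nu(U_a)\le\tfrac12\,\mathbb E\,\nu(U_a).
$$

So the variables $\chi_l=1-\mathbb E[\nu(\bigcup_aB_a)\mid(v_a)_a]\in[0,1]$ have mean at least $1/2$. By the reverse Fatou lemma, some realization has $\limsup_l\chi_l\ge1/2$. Output mass outside the balls must travel at least $4^{-l}=(m/n)^{1/k}$. For that realization,

$$
\limsup_n\,(\varepsilon n)^{1/k}\,\mathrm{err}(\mathcal M_n,S^n)\ge\tfrac12(d/3)^{1/k}.
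$$

Dividing by the upper bound on $\mathrm{OPT}(S^n)$ completes the proof. ∎
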